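# THE SHARP CONSTANT IN THE GREGUŠ–ĆIRIĆ FIXED POINT THEOREM AND PICARD-MANN HYBRID SEQUENCES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the best constant in Ćirić's generalization of the Greguš fixed point theorem. For $0<\delta<1$ and $\kappa\ge0$, the condition
$$d(Tx,Ty)\le \delta\max\{d(x,y),\,\kappa[d(x,Ty)+d(y,Tx)]\}+(1-\delta)\max\{d(x,Tx),d(y,Ty)\}$$
forces a fixed point in every complete convex metric space if and only if
$$\kappa<\frac{2\delta-1+\sqrt{1+4\delta-4\delta^2}}{4\delta}.$$
Below this bound, Picard-Mann hybrid sequences converge to the fixed point, provided that their parameters $\alpha_n$ are close enough to $1$ and $\sum(1-\alpha_n)=\infty$. At the bound, we construct a fixed point free map of the probability simplex of $\ell_1$, under an equivalent norm. The construction also gives the exact threshold for the symmetric Hardy–Rogers condition on closed convex sets, when the coefficient $c$ of the cross terms lies in $(0,1/2)$ and the coefficient of $d(x,y)$ is small enough in terms of $c$.

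**KEYWORDS:** Greguš theorem; contractive-like operators; Picard-Mann hybrid iterative sequences; convex metric spaces; sharp constants.

**AMS Subject Classification:** 47H10, 54H25

## 1. INTRODUCTION

Many convergence theorems for fixed point iterations allow the contractive condition to contain the displacement $d(x,Tx)$. If this term is too large, there may be no fixed point to approximate. On a convex domain one can average the iterates, and this produces fixed points in cases where the Picard iteration fails. It is therefore natural to ask exactly where existence ends on such domains.

We first recall the setting and the iterative schemes. All spaces are nonempty.

**Definition 1.1.** [15] A metric space $(X,d)$ is *convex* if to all $x,y\in X$ and $\alpha\in[0,1]$ there is assigned a point $(1-\alpha)x\oplus\alpha y\in X$ such that
$$d(z,(1-\alpha)x\oplus\alpha y)\le(1-\alpha)d(z,x)+\alpha d(z,y),\qquad z\in X. \tag{1.1}$$

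Convex subsets of normed spaces are the basic examples. For $T:X\to X$ and $\alpha_n\in[0,1]$, the Mann scheme [12] is
$$u_{n+1}=(1-\alpha_n)u_n\oplus\alpha_nTu_n,\qquad n\ge0. \tag{1.2}$$
The choice $\alpha_n=1$ gives the Picard scheme. In 2013, Khan [10] studied the Picard-Mann hybrid scheme
$$x_{n+1}=Ty_n,\qquad y_n=(1-\alpha_n)x_n\oplus\alpha_nTx_n,\qquad n\ge0. \tag{1.3}$$

Akewe, Osawaru and Adewale [1] carried these schemes over to soft normed spaces. Starting from the Banach, Kannan and Chatterjea alternatives in Zamfirescu's definition [16], they passed to the contractive-like condition
$$\|Tx-Ty\|\le\delta\|x-y\|+\varphi(\|x-Tx\|) \tag{1.4}$$
of Osilike [14] and of Imoru and Olatinwo [9]. Their argument shows that a fixed point, if there is one, is unique and is the limit of (1.3). Existence cannot hold for every $\varphi$. For instance, the map of $\mathbb R$ with $Tx=1$ for $x\le0$ and $Tx=-1$ for $x>0$ satisfies (1.4) with $\varphi(t)=2t$.

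The classical existence theorems restrict the coefficients. Consider the condition
$$d(Tx,Ty)\le a\,d(x,y)+b[d(x,Tx)+d(y,Ty)]+c[d(x,Ty)+d(y,Tx)], \tag{1.5}$$
where $a,b,c\ge0$. In a complete metric space it forces a fixed point if $a+2b+2c<1$ (Hardy and Rogers [8]), or if $a+2b+2c=1$ and $b,c>0$ (Bogin [3]). In 1980, Greguš [7] used convexity to settle the case $c=0$, $0<a<1$, $a+2b=1$ on closed convex subsets of Banach spaces. Olaleru and Akewe [13] considered a five-coefficient version, again with sum one. In 2000, Ćirić proved the following extension of Greguš's theorem. In it, a displacement term is added to both the Banach and the Chatterjea alternatives.

**Theorem 1.2.** [5] *Let $X$ be a complete convex metric space, let $0<\delta<1$, and let $T:X\to X$ satisfy*
$$d(Tx,Ty)\le \delta\max\{d(x,y),\,\kappa[d(x,Ty)+d(y,Tx)]\}+(1-\delta)\max\{d(x,Tx),d(y,Ty)\} \tag{1.6}$$
*for all $x,y\in X$. If $0\le\kappa\le(4-\delta)/(8-\delta)$, then $T$ has a unique fixed point.*

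Later variants can be found in [11]. As far as we know, the best range of $\kappa$ has not been determined, and existence has not been proved for any $\kappa>1/2$. We show that the exact range is $\kappa<\kappa^*(\delta)$, where
$$\kappa^*(\delta)=\frac{2\delta-1+\sqrt{1+4\delta-4\delta^2}}{4\delta}\in\Big(\frac12,1\Big).$$
For $\delta=1/2$, this replaces $7/15$ by $1/\sqrt2$.

The main work lies in the counterexample, because the contractive inequality has to hold at every convex combination of the points already constructed. We build it from a quadratic quantity that does not decrease under averaging. Its norm is of the Arens–Eells type [2]. Recursively defined distances were used earlier by Bravo and Cominetti [4] to prove sharpness of rates for the Mann iteration of nonexpansive maps. In the existence proof, the idea of gaining from an average of consecutive iterates goes back to Greguš [7].

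To treat (1.5) and (1.6) together, we use the condition
$$\begin{aligned}d(Tx,Ty)\le{}&\max\big\{(1-L)d(x,y),\ a\,d(x,y)+c[d(x,Ty)+d(y,Tx)]\big\}\\&+L\max\{d(x,Tx),d(y,Ty)\}.\end{aligned} \tag{1.7}$$
For $a,c\ge0$ with $a+2c<1$, put
$$\Delta=\sqrt{(1-a)^2-4c^2},\qquad \Lambda=\Lambda(a,c)=\frac{1-a-2c+\Delta}{2},\qquad \lambda=\frac{2c}{1-a+\Delta}.$$
Then $0\le\lambda<1$, $c\lambda=(1-a-\Delta)/2$ and $c(1+\lambda^2)=(1-a)\lambda$.

Let $\beta_0=0$ and $\beta_h=1+\lambda+\dots+\lambda^{h-1}$ for $h\ge1$. By the last identity, $(1-a)\beta_h-c(\beta_{h-1}+\beta_{h+1})$ does not depend on $h\ge1$. Its value at $h=1$ is $1-a-c(1+\lambda)=\Lambda$. Thus
$$a\beta_h+c(\beta_{h-1}+\beta_{h+1})+\Lambda=\beta_h,\qquad h\ge1. \tag{1.8}$$

For the rest of this section, $0<L<\Lambda$ and $T$ is a self map of a convex metric space satisfying (1.7). We write
$$\delta=1-L,\qquad k=\max\{\delta,a+2c\},\qquad \tau=\Lambda-L.$$
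Since $\Lambda+c\le1$, these three numbers lie in $(0,1)$, and $c+L<1$. Moreover,
$$\delta=a+c(1+\lambda)+\tau\ \ge\ a\lambda+c(1+\lambda^2)+\tau=\lambda+\tau. \tag{1.9}$$
For a Mann sequence (1.2), put $z_n=Tu_n$, $m_n=d(u_n,z_n)$ and $\eta_n=1-\alpha_n$. By (1.1),
$$d(u_{n+1},u_n)\le(1-\eta_n)m_n,\qquad d(u_{n+1},z_n)\le\eta_nm_n. \tag{1.10}$$

The existence proof rests on two lemmas.

**Lemma 1.3.** *For every $\epsilon>0$ there are $\eta\in(0,1)$ and an integer $N\ge1$, depending only on $a,c,L,\epsilon$, with the following property. If $\eta_n\le\eta$ for all $n$, then*
$$d(u_n,z_{n+1})\le(1+\lambda+\epsilon)M_n\quad(n\ge N),\qquad\text{where } M_n=\max_{n-N\le i\le n+1}m_i .$$

*Proof.* Fix $n\ge N$, and write $M=M_n$ and $K=1+2\eta/L$. For $n-N<j<i\le n+1$, (1.7) and (1.10) give
$$d(z_i,z_j)\le\max\big\{\delta\, d(z_{i-1},z_{j-1}),\ a\,d(z_{i-1},z_{j-1})+c[d(z_{i-1},z_j)+d(z_i,z_{j-1})]\big\}+KLM. \tag{1.11}$$
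We claim that for $t=0,\dots,N-1$,
$$d(z_i,z_j)\le\big[K\beta_{i-j}+k^t(i-j+2)\big]M\qquad\text{whenever } n-N+t\le j\le i\le n+1 .$$
For $t=0$ this holds because $d(z_i,z_j)\le m_i+d(u_i,u_j)+m_j\le(i-j+2)M$.

Assume the claim for $t-1$. The case $i=j$ is trivial, so let $h=i-j\ge1$. By (1.11), $d(z_i,z_j)$ is at most $M$ times the larger of
$$K(\delta\beta_h+L)+\delta k^{t-1}(h+2)$$
and
$$K\big(a\beta_h+c(\beta_{h-1}+\beta_{h+1})+L\big)+(a+2c)k^{t-1}(h+2).$$
Both are at most $K\beta_h+k^t(h+2)$, by $\beta_h\ge1$ and (1.8). This proves the claim.

Taking $t=N-1$, $j=n-1$ and $i=n+1$, we obtain
$$d(u_n,z_{n+1})\le\eta M+d(z_{n-1},z_{n+1})\le\big[\eta+K(1+\lambda)+4k^{N-1}\big]M .$$
It remains to choose $\eta$ small and $N$ large. □

**Lemma 1.4.** *Take $\eta$ and $N$ from Lemma 1.3 with $\epsilon=\tau/8$, and decrease $\eta$ so that $\eta\le\tau/8$. Let $\gamma=\tau/20$. If $\eta_n\le\eta$ for all $n$, then*
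$$m_{n+1}\le\max\{(1-\gamma\eta_n)m_n,\ (1-\gamma)M_n\},\qquad n\ge N. \tag{1.12}$$
*If also $\sum\eta_n=\infty$, then $m_n\to0$.*

*Proof.* Suppose that $m_{n+1}>(1-\gamma)M_n$, and let $\mu=\max\{m_n,m_{n+1}\}$. Then $\mu\le M_n<\mu/(1-\gamma)$, so Lemma 1.3 gives
$$d(u_n,z_{n+1})\le(1+\lambda+\tau/4)\mu .$$
By (1.9), (1.10) and $c<1/2$,
$$a\,d(u_n,u_{n+1})+c[d(u_n,z_{n+1})+d(u_{n+1},z_n)]\le\big[a+c(1+\lambda+\tau/4+\eta)\big]\mu\le(\delta-3\tau/4)\mu .$$
Hence (1.7) and (1.1) yield
$$d(z_n,z_{n+1})\le\max\{\delta(1-\eta_n)m_n,\ (\delta-3\tau/4)\mu\}+(1-\delta)\mu, \tag{1.13}$$
$$m_{n+1}\le(1-\eta_n)d(z_n,z_{n+1})+\eta_n(1+\lambda+\tau/4)\mu .$$

If the maximum in (1.13) were attained by its second entry, we would have
$$m_{n+1}\le(1-3\tau/4+3\eta)\mu\le(1-\gamma)M_n,$$
contrary to our assumption. Therefore $m_{n+1}\le sm_n+t\mu$, where
$$s=\delta(1-\eta_n)^2>0,\qquad t=(1-\eta_n)(1-\delta)+\eta_n(1+\lambda+\tau/4).$$
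By (1.9),
$$s+t=1-\eta_n(\delta-\lambda-\tau/4-\delta\eta_n)\le1-\gamma\eta_n .$$
If $m_{n+1}>m_n$, this gives $\mu=m_{n+1}<(s+t)\mu\le\mu$, which is impossible. So $\mu=m_n$, and (1.12) follows.

By (1.12), $m_{n+1}$ cannot exceed all of $m_{n-N},\dots,m_n$. Hence $\ell=\limsup m_n$ is finite. Suppose that $\ell>0$ and $\sum\eta_n=\infty$. Choose $n_1\ge N$ such that $(1-\gamma)M_n\le(1-\gamma/2)\ell$ for $n\ge n_1$. Induction in (1.12) gives
$$m_n\le\max\Big\{m_{n_1}\prod_{i=n_1}^{n-1}(1-\gamma\eta_i),\ (1-\gamma/2)\ell\Big\},\qquad n\ge n_1 .$$
The product tends to zero, so $\ell\le(1-\gamma/2)\ell$, a contradiction. □

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $a,c\ge0$, $a+2c<1$ and $0<L<\Lambda(a,c)$. Let $X$ be a complete convex metric space, and let $T:X\to X$ satisfy (1.7) for all $x,y\in X$. Then*

*(i) $T$ has a unique fixed point $p$;*

*(ii) there is $\eta\in(0,1)$, depending only on $a,c,L$, such that the Picard-Mann hybrid scheme (1.3) and the Mann scheme (1.2) converge to $p$ from every starting point, whenever $1-\eta\le\alpha_n\le1$ and $\sum(1-\alpha_n)=\infty$.*

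*Proof.* Write $m(x)=d(x,Tx)$. By (1.7) and the triangle inequality,
$$d(Tx,Ty)\le k\,d(x,y)+(c+L)[m(x)+m(y)].$$
Since $c+L<1$, it follows that
$$(1-k)d(x,y)\le2[m(x)+m(y)]. \tag{2.1}$$
In particular, $T$ has at most one fixed point.

Take $\eta$ from Lemma 1.4, and let $\{u_n\}$ be a Mann sequence with parameters as in (ii). Then $m(u_n)\to0$. By (2.1), $\{u_n\}$ is a Cauchy sequence. Its limit $p$ satisfies
$$m(p)\le(1+k)d(p,u_n)+m(u_n)+(c+L)[m(u_n)+m(p)] .$$
Letting $n\to\infty$ gives $m(p)\le(c+L)m(p)$, so $Tp=p$.

For the scheme (1.3), the sequence $x_0,y_0,x_1,y_1,\dots$ is a Mann sequence with parameters $\alpha_0,1,\alpha_1,1,\dots$. These satisfy the conditions in (ii), so $x_n\to p$. □

We now turn to the counterexample. Let $e_1,e_2,\dots$ be the unit vectors of $\ell_1$, and let
$$C=\Big\{x\in\ell_1:\ x_i\ge0,\ \sum_i x_i=1\Big\}.$$
This set is bounded, closed and convex. We call the points $e_i$ its vertices.

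**Theorem 2.2.** *For every $c\in(0,1/2)$ there is $a_0(c)\in(0,1-2c)$ with the following property. If $0\le a\le a_0(c)$ and $b=\Lambda(a,c)/2$, then there are an equivalent norm $\|\cdot\|$ on $\ell_1$ and a map $T:C\to C$ such that*

*(i) for all $x,y\in C$,*
$$\|Tx-Ty\|\le a\|x-y\|+b(\|x-Tx\|+\|y-Ty\|)+c(\|x-Ty\|+\|y-Tx\|);$$

*(ii) $\inf_{x\in C}\|x-Tx\|>0$.*

*Proof.* We attach a vector $\phi_i$ in a Hilbert space to each vertex $e_i$. The squared distances between these vectors will form a metric, and this metric will define the norm.

**Step 1. Two Hilbert norms.** Let $0\le a<1-2c$ and $B=\sqrt{a+c^2}$, so that $c\le B<1-c$. On the unit circle $|\zeta|=1$, put
$$G(\zeta)=c+B\zeta,\qquad \omega(\zeta)=\frac{|1-G(\zeta)|^2}{1-|G(\zeta)|^2}.$$
Since $|G-c|^2=a+c^2$, we have
$$(1-c)|G|^2+c|1-G|^2=a+c,\qquad\text{and hence}\qquad c(1+\omega)=1-\frac{1-a-2c}{1-|G|^2}. \tag{2.2}$$
Thus $\omega$ is a strictly decreasing function of $|G|$. Its minimum is $\omega(1)=1/R$ and its maximum is $\omega(-1)=\omega_+$, where
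$$R=\frac{1+B+c}{1-B-c},\qquad \omega_+=\frac{1+B-c}{1-B+c}\ge1 .$$

We have $1-|G(e^{i\theta})|^2=1-a-2c^2-2cB\cos\theta$. The mean of its reciprocal over the circle is
$$\big[(1-a-2c^2)^2-4c^2B^2\big]^{-1/2}=1/\Delta .$$
So the mean $\bar\omega$ of $\omega$ satisfies $c(1+\bar\omega)=1-(1-a-2c)/\Delta$. Since $b+c=(1-a+2c+\Delta)/4$ and $\Delta^2=(1-a-2c)(1-a+2c)$, it follows that
$$(b+c)(1+\bar\omega)=1. \tag{2.3}$$

Put $\rho=1-(B+c)^2\in(0,1)$, and consider the inequality
$$(1-\bar\omega)\,c\rho>4R(\omega_+-1). \tag{2.4}$$
For $a=0$ we have $\omega_+=1$ and $\bar\omega<1$, so (2.4) holds. Both sides are continuous in $a$. We choose $a_0(c)$ so that (2.4) holds for $0\le a\le a_0(c)$, and we fix such an $a$. Note that (2.4) implies $\bar\omega<1$.

Let $H$ be the real Hilbert space of power series $f(\zeta)=\sum_{n\ge0}f_n\zeta^n$ with coefficients in real $\ell_2$ and with $\|f\|_H^2=\sum\|f_n\|_2^2<\infty$. Denote its inner product by $\langle\cdot,\cdot\rangle$. By Parseval's identity, $\|f\|_H^2$ is the mean of $\|f(\zeta)\|_2^2$ over the circle. Let $\|f\|_\omega^2$ be the mean of $\omega(\zeta)\|f(\zeta)\|_2^2$. This defines a second Hilbert norm, and
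$$R^{-1}\|f\|_H^2\le\|f\|_\omega^2\le\omega_+\|f\|_H^2 .$$
For $v\in H$, the definition of $\omega$ and (2.2) give
$$\|v-Gv\|_H^2=\|v\|_\omega^2-\|Gv\|_\omega^2\ge\rho\|v\|_\omega^2, \tag{2.5}$$
$$(1-c)\|Gv\|_H^2+c\|v-Gv\|_H^2=(a+c)\|v\|_H^2. \tag{2.6}$$

Let $g_1,g_2,\dots$ be the unit vectors of $\ell_2$, regarded as constant series. Then $\|g_n\|_H=1$, $\|g_n\|_\omega^2=\bar\omega$, and $\langle g_n,\zeta f\rangle=0$ for all $f\in H$. Let $H_n$ consist of the series whose coefficients lie in the span of $g_1,\dots,g_n$, with $H_0=\{0\}$. Multiplication by $G$ preserves $H_n$, and $g_n$ is orthogonal to $H_{n-1}$ for both norms.

**Step 2. The effect of averaging.** We shall construct vectors $\phi_n$ and numbers $s_n>0$, for $n\ge1$, such that
$$\phi_n-s_ng_n\in H_{n-1},\qquad s_n^2\ge c\rho,\qquad \|\phi_n\|_\omega\ge1,\qquad \|\phi_n\|_H^2\le R. \tag{2.7}$$
Let $x\in C$, and suppose that (2.7) holds for all indices in the support of $x$. Define
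$$v(x)=\sum_i x_i\phi_i,\qquad V(x)=\sum_i x_i\|\phi_i\|_H^2-\|v(x)\|_H^2\ge0,$$
$$E(x)=V(x)+\|v(x)-Gv(x)\|_H^2,\qquad \Psi(x)=V(x)+\|v(x)\|_\omega^2 .$$
The variance identity, applied to both norms, gives
$$\Psi(x)=\sum_i x_i\|\phi_i\|_\omega^2+\sum_{j<i}x_ix_j\big(\|\phi_i-\phi_j\|_H^2-\|\phi_i-\phi_j\|_\omega^2\big).$$
For $j<i$ we have $\phi_i-\phi_j=s_ig_i+\xi$, where $\xi\in H_{i-1}$ and $\|\xi\|_H^2\le4R$. The expression in parentheses is therefore at least $(1-\bar\omega)s_i^2-4R(\omega_+-1)$, which is positive by (2.4). Hence
$$\Psi(x)\ge1,\quad\text{with strict inequality if } x \text{ is not a vertex.} \tag{2.8}$$
By (2.5), we also have $E(x)\ge\rho\Psi(x)\ge\rho$.

Next, define
$$S(x)=\max\Big\{\frac{cE(x)+aV(x)}{1-c},\ \frac{E(x)+1-\Psi(x)}{\bar\omega}\Big\},$$
$$Z(x)=(b+c)\big(E(x)+S(x)\big)-S(x).$$
By (2.3),
$$Z=(b+c)(E-\bar\omega S)=(b+c)\min\Big\{E-\bar\omega\,\frac{cE+aV}{1-c},\ \Psi-1\Big\}.$$
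The first entry of the minimum is positive, because $V\le E$, $E>0$, $\bar\omega<1$ and $a+c<1-c$. So (2.8) gives
$$Z(x)\ge0,\quad\text{with strict inequality if } x \text{ is not a vertex.} \tag{2.9}$$

**Step 3. Construction of the vectors.** Choose a sequence $q_2,q_3,\dots$ that lists all finitely supported points of $C$ with rational coordinates, with $q_n$ supported in $\{1,\dots,n-1\}$. Such a sequence is obtained from any enumeration by inserting copies of $e_1$.

Put $s_1=\bar\omega^{-1/2}>1$ and $\phi_1=s_1g_1$. Then $\|\phi_1\|_\omega=1$, and (2.7) holds for $n=1$. For $n\ge2$, define recursively
$$v_n=v(q_n),\qquad s_n=\sqrt{S(q_n)},\qquad \phi_n=Gv_n+s_ng_n .$$

We check (2.7), writing $V,E,\Psi,S$ for the values at $q_n$. Clearly $Gv_n\in H_{n-1}$ and $s_n^2\ge cE\ge c\rho$. By (2.5),
$$\|\phi_n\|_\omega^2=\|Gv_n\|_\omega^2+\bar\omega S=\Psi-E+\bar\omega S\ge1 .$$
Put
$$F_n=\sum_i(q_n)_i\|\phi_i\|_H^2=V+\|v_n\|_H^2,\qquad r_n=(1-c)\|\phi_n\|_H^2-(a+c)F_n .$$
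By (2.6),
$$r_n=(1-c)S-cE-aV\ge0. \tag{2.10}$$
If $S$ equals the first entry in its definition, then $r_n=0$, so $\|\phi_n\|_H^2\le F_n\le R$. If it equals the second entry, then $\|\phi_n\|_\omega=1$, and again $\|\phi_n\|_H^2\le R$. This completes the induction.

The functions of Step 2 are now defined on all of $C$. They are continuous in the $\ell_1$ norm, since the vectors $\phi_n$ are bounded.

**Step 4. The squared distances form a metric.** In this step only, we add an index $0$, with point mass $e_0$ and vector $\phi_0=0$. Set $q_0=q_1=e_0$. Accordingly, $v_0=v_1=0$, $F_0=F_1=0$, $r_0=0$ and $r_1=(1-c)s_1^2>0$. For every $i\ge0$ we then have
$$\phi_i-cv_i=B\zeta v_i+s_ig_i,$$
where the last term is read as zero for $i=0$. For $i\ne j$ it follows that $\langle\phi_i-cv_i,\phi_j-cv_j\rangle=B^2\langle v_i,v_j\rangle$. Equivalently,
$$\langle\phi_i,\phi_j\rangle=a\langle v_i,v_j\rangle+c\langle v_i,\phi_j\rangle+c\langle\phi_i,v_j\rangle. \tag{2.11}$$

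Let $d_{ij}=\|\phi_i-\phi_j\|_H^2$. For probability vectors $x,y$, put
$$D(x,y)=\sum_{i,j}x_iy_jd_{ij}=V(x)+V(y)+\|v(x)-v(y)\|_H^2 .$$
In particular,
$$D(q_i,q_j)=F_i+F_j-2\langle v_i,v_j\rangle,\qquad D(q_i,e_j)=F_i+\|\phi_j\|_H^2-2\langle v_i,\phi_j\rangle .$$
So (2.11) and the definition of $r_i$ give
$$d_{ij}=aD(q_i,q_j)+c[D(q_i,e_j)+D(e_i,q_j)]+r_i+r_j,\qquad i\ne j. \tag{2.12}$$

Let $P(x,y,z)=D(x,y)+D(y,z)-D(x,z)$ and $P_{ijl}=P(e_i,e_j,e_l)$. Then $P(x,y,z)=\sum x_iy_jz_lP_{ijl}$ for probability vectors $x,y,z$. If two of the indices coincide, then $P_{ijl}\ge0$. For distinct indices, applying (2.12) to the three pairs gives
$$(1+c)P_{ijl}=2r_j+aP(q_i,q_j,q_l)+c\big[P(q_i,e_j,e_l)+P(e_i,q_j,e_l)+P(e_i,e_j,q_l)\big].$$

Suppose that the minimum of $P_{ijl}$ over $0\le i,j,l\le n$ is $-M<0$. It is attained at distinct indices, and $q_0,\dots,q_n$ are supported in $\{0,\dots,n\}$. Since $r_j\ge0$, the last identity gives $(1+c)M\le(a+3c)M$. This contradicts $a+2c<1$.

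Hence the numbers $d_{ij}$ satisfy the triangle inequality. We now discard the index $0$. By (2.7), $c\rho\le d_{ij}\le4R$ for distinct $i,j\ge1$.

**Step 5. The norm.** Let $\mathcal F$ be the set of real sequences $f$ with $|f_i|\le4R$ and $|f_i-f_j|\le d_{ij}$ for all $i,j\ge1$. Define
$$\|x\|=\sup_{f\in\mathcal F}\sum_i x_if_i,\qquad x\in\ell_1 .$$
The set $\mathcal F$ is symmetric and contains every sequence with entries $\pm c\rho/2$. So this is a norm, and $\frac{c\rho}{2}\|x\|_1\le\|x\|\le4R\|x\|_1$.

Let $x,y\in C$. For $f\in\mathcal F$ we have $\sum_i x_i(f_i-f_j)\le D(x,e_j)$. Equality holds for $f_i=d_{ij}$, which belongs to $\mathcal F$ by Step 4. Thus
$$\|x-e_j\|=D(x,e_j). \tag{2.13}$$
By Step 4, the sequence $f_i=\frac12[D(e_i,y)-D(e_i,x)]$ also belongs to $\mathcal F$. Since $D(x,x)=2V(x)$, it gives
$$\|x-y\|\ge D(x,y)-V(x)-V(y). \tag{2.14}$$

For $n\ge2$, (2.13) yields
$$\|q_n-e_n\|=V(q_n)+\|v_n-\phi_n\|_H^2=E(q_n)+S(q_n)\ge\rho .$$
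Together with (2.10) and the definition of $Z$, this shows that
$$r_n+aV(q_n)=b\|q_n-e_n\|-Z(q_n).$$
Substituting this, (2.13) and (2.14) into (2.12), we obtain, for distinct $i,j\ge2$,
$$\begin{aligned}\|e_i-e_j\|\le{}&a\|q_i-q_j\|+b(\|q_i-e_i\|+\|q_j-e_j\|)\\&+c(\|q_i-e_j\|+\|q_j-e_i\|)-Z(q_i)-Z(q_j).\end{aligned} \tag{2.15}$$

**Step 6. The map.** For each $x\in C$, choose $n=n(x)\ge2$ such that
$$(a+b+c)\|x-q_n\|\le Z(q_n)\qquad\text{and}\qquad\|x-q_n\|\le\rho/2. \tag{2.16}$$
If $x$ is a vertex, we can take $q_n=x$. Otherwise $Z(x)>0$ by (2.9), and a suitable $n$ exists because $Z$ is continuous and the points $q_n$ are dense in $C$. Define
$$Tx=e_{n(x)} .$$
Then $\|x-Tx\|\ge\|q_n-e_n\|-\rho/2\ge\rho/2$, which proves (ii).

Let $x,y\in C$, $i=n(x)$ and $j=n(y)$. If $i=j$, then (i) is trivial. If $i\ne j$, replace $q_i$ by $x$ and $q_j$ by $y$ inside the norms in (2.15). This changes the right side by at most
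$$(a+b+c)(\|x-q_i\|+\|y-q_j\|),$$
which is at most $Z(q_i)+Z(q_j)$ by (2.16). This proves (i). □

The two theorems together give the best form of Theorem 1.2.

**Corollary 2.3.** *Let $0<\delta<1$ and $\kappa\ge0$. The following are equivalent:*

*(i) $\kappa<\kappa^*(\delta)$;*

*(ii) every self map of a complete convex metric space that satisfies (1.6) has a fixed point;*

*(iii) every self map of a nonempty bounded closed convex subset of a separable Banach space that satisfies (1.6) has a fixed point.*

*Proof.* Condition (1.6) is (1.7) with $a=0$, $c=\delta\kappa$ and $L=1-\delta$. The function
$$\Lambda(0,c)=\tfrac12\big(1-2c+\sqrt{1-4c^2}\big)$$
decreases strictly from $1$ to $0$ as $c$ goes from $0$ to $1/2$. So it equals $1-\delta$ at a unique point $c_\delta\in(0,1/2)$. Squaring shows that $c_\delta$ is the positive root of
$$2c^2+(1-2\delta)c-\delta(1-\delta)=0,$$
that is, $c_\delta=\delta\kappa^*(\delta)$.

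Hence (i) implies (ii) by Theorem 2.1, and (ii) clearly implies (iii). If $\kappa\ge\kappa^*(\delta)$, apply Theorem 2.2 with $a=0$ and $c=c_\delta$, so that $2b=1-\delta$. The resulting map satisfies (1.6) and has no fixed point. Thus (iii) fails. □

**Corollary 2.4.** *Let $a,b,c\ge0$ and $a+2c<1$. If*
$$4b<1-a-2c+\sqrt{(1-a)^2-4c^2}, \tag{2.17}$$
*then every self map of a nonempty closed convex subset of a Banach space that satisfies (1.5) has a unique fixed point. If $c>0$ and $a\le a_0(c)$, then (2.17) is also necessary for this conclusion.*

*Proof.* Under (2.17), choose $L$ with $2b<L<\Lambda(a,c)$. Then (1.5) implies (1.7), and Theorem 2.1 applies. If $c>0$, $a\le a_0(c)$ and (2.17) fails, then the map of Theorem 2.2 satisfies (1.5) and has no fixed point. □

Theorem 2.1 also has a version in the setting of [1, 6]. There a soft element is a function from a parameter set $A$ into a linear space. Soft norms and soft real numbers are real functions on $A$, and maxima and inequalities are taken at each parameter.

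**Corollary 2.5.** *Let $T$ be a self map of the soft elements of a soft Banach space with a finite parameter set $A$. Suppose that $T$ satisfies (1.7) for the soft norm, with soft real coefficients $\tilde a,\tilde c,\tilde L$ that meet the hypotheses of Theorem 2.1 at every parameter. Then $T$ has a unique soft fixed point. Moreover, there is $\eta\in(0,1)$ such that the soft Picard-Mann hybrid scheme converges to it for all real $\alpha_n\in[1-\eta,1]$ with $\sum(1-\alpha_n)=\infty$.*

*Proof.* Evaluating the soft norm at a parameter gives a seminorm on the soft elements. Since $A$ is finite, a sequence is convergent or Cauchy exactly when it is so for all these seminorms, with a common limit in the first case. Lemmas 1.3 and 1.4 and the inequalities in the proof of Theorem 2.1 hold for each seminorm, because they do not use that $d(x,y)=0$ implies $x=y$.

Take the least of the finitely many values of $\eta$. Every Mann sequence with such parameters is then Cauchy, and its limit $p$ satisfies $\|p-Tp\|=0$ at every parameter. Uniqueness and convergence of the hybrid scheme follow as in Theorem 2.1. □

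**Remark 2.6.** (a) The condition $\sum(1-\alpha_n)=\infty$ cannot be omitted from Theorem 2.1. The map $Tx=-x$ on $\mathbb R$ satisfies (1.7), and its Picard sequences diverge from every nonzero starting point.

(b) Corollary 2.3 covers every $\delta\in(0,1)$. In Corollary 2.4, necessity is proved only for $c>0$ and small $a$, and we do not determine the threshold for the other pairs $(a,c)$. Some restriction is needed: for $c=0$ and $0<a<1$, Greguš's theorem gives a fixed point even when equality holds in (2.17).

(c) Theorem 2.1 remains true if the last term of (1.7) is replaced by the smaller one-sided term $L\,d(x,Tx)$, as in (1.4). Our sharpness statements concern the two-sided conditions (1.5) and (1.6).
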